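# BASS: Balanced Sample Selection from Loss Differences for Optimal Training Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sample selection trains a model on a small, unweighted subset of the data in each round. Practical rules choose the subset from loss values, since these need no backward pass. We determine how much such rules can gain on convex Lipschitz losses in $d$ dimensions. With $T$ proximal training rounds on $m$ random samples each, the error is of order $1/\sqrt{mT}$. We give a rule, balanced sample selection (BASS), that sees only the past iterates and their loss values. Its error is $\tilde O(\sqrt d/(m\sqrt T))$ whenever $d\le m\le T$, so $m$ selected samples do the work of about $m^2/d$ random ones. No smoothness, strong convexity or interpolation is assumed. The rate is optimal up to logarithms, even among rules that know every loss function completely and use arbitrary step sizes. We also show that, up to logarithms, loss values improve on random sampling in the worst case exactly when both $m$ and $T$ exceed $d$.

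## 1 Introduction

Training on $n$ samples amounts to solving
$$\min_{w\in\Omega}F(w):=\frac1n\sum_{i=1}^n f_i(w).\tag{1}$$
Throughout, each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz, $\Omega$ is compact and convex with diameter at most $R$, and $w^*$ is a minimizer.

Zhao, Gao and Li (2019) proposed ADASS, which accelerates training by discarding samples. In each round it minimizes the unweighted average loss of a subset, plus a proximal term. Algorithm 1 gives this scheme with the selection rule left open and the subproblem solved exactly.

> **Algorithm 1: Training on selected samples**
>
> 1. Start from a given $w_0\in\Omega$.
> 2. For $t=1,\dots,T$, choose a nonempty batch $S_t$ of at most $m$ indices and a step size $\gamma_t>0$, and set
> $$w_t=\arg\min_{w\in\Omega}\ \frac1{|S_t|}\sum_{i\in S_t}f_i(w)+\frac{\|w-w_{t-1}\|^2}{2\gamma_t}.$$
> 3. Return a convex combination $\bar w$ of $w_0,\dots,w_T$.

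With independent uniform samples this is minibatch-prox, whose error is $O(LR/\sqrt{mT})$ (Wang, Wang and Srebro, 2017). No method that sees only independent samples does better, even for $d=1$ (Nemirovski and Yudin, 1983). Three lines of work try to improve on uniform sampling.

The first modifies the update. Variance reduction (Johnson and Zhang, 2013) adds a correction built from the gradients of all samples, and it extends to nonsmooth losses when their proximal maps are available (Woodworth and Srebro, 2016). The learner then no longer trains on the selected samples alone.

The second chooses samples whose gradients or features cancel. This idea underlies balanced survey sampling (Deville and Tillé, 2004), discrepancy coresets (Karnin and Liberty, 2019) and data reordering (Lu, Guo and De Sa, 2022; Carrell et al., 2025). The reordering guarantees require smooth losses and the gradient of every sample. Rajput, Lee and Papailiopoulos (2022) and Cha, Lee and Yun (2023) prove limits on reordering for smooth losses. Hanneke et al. (2025) study a single selection made with complete knowledge of the data.

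The third gives each sample a score. Importance sampling (Zhao and Zhang, 2015) improves the constant in the rate. Selective backpropagation (Jiang et al., 2019) prefers large losses, and ADASS prefers large changes of the loss between checkpoints. The analysis of ADASS assumes that the discarded part of the objective is insignificant.

This leaves open whether loss values alone can give a better rate than random sampling, and what the best rate of any selection rule is. Our contributions are as follows.

- We introduce BASS, which selects from the same loss differences as ADASS. For $d\le m$, its error is
$$\tilde O\Big(LR\Big(\frac{\sqrt d}{m\sqrt T}+\frac{\sqrt d}{T\sqrt m}\Big)\Big).$$
To our knowledge, this is the first improvement in the exponent of $m$ for general convex Lipschitz losses by selection from loss values.
- For $2\le d\le 2m$, every run of Algorithm 1 on a certain instance has error at least a constant times $LR\sqrt d/(m\sqrt T)$. Thus, for $d\le m\le T$, loss differences are as useful in the worst case as complete knowledge of the problem, up to logarithms.
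- Rules based on loss values cannot improve on uniform sampling during the first $d/8$ rounds.

These results count the samples that are trained on. Each round of BASS also evaluates all $n$ losses once, and we make no claim about wall-clock time.

## 2 Preliminary

We use the following notation.

- For a tuple $v=(v_1,\dots,v_n)$ of numbers or vectors, $\operatorname{av}(v)=\frac1n\sum_i v_i$ and $v_S=\frac1{|S|}\sum_{i\in S}v_i$.
- The selection error is $\xi_S(v)=v_S-\operatorname{av}(v)$, and $\xi_t=\xi_{S_t}$.
- Operations on tuples are entrywise, and $x\wedge y=\min\{x,y\}$.
- The step is $\Delta_t=w_t-w_{t-1}$, and the loss difference is $z_{t,i}=f_i(w_t)-f_i(w_{t-1})$.
- $N=4nT$ and $\Lambda=\ln N$. The symbol $\tilde O$ hides powers of $\Lambda$.
- $C$ is an absolute constant that may change between lines, and $x\lesssim y$ means $x\le Cy$.

**Definition 1.** A *selection rule* makes the choices in Algorithm 1, possibly at random. Batches may repeat indices. The rule is *loss-only* if, before round $t$, it knows only $\Omega,L,R,n,m,T$, the iterates $w_s$, and the values $f_i(w_s)$ for $s<t$ and $i\le n$.

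We need two known facts. The first follows from strong convexity of the training subproblem.

**Lemma 2.** For every $w\in\Omega$,
$$f_{S_t}(w_t)-f_{S_t}(w)\le\frac{\|w_{t-1}-w\|^2-\|w_t-w\|^2-\|\Delta_t\|^2}{2\gamma_t}.$$
In particular, taking $w=w_{t-1}$ gives $\|\Delta_t\|\le\gamma_tL$.

The second combines the volume bound with the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3).

**Lemma 3.** Let $|\cdot|$ be a seminorm on $\mathbb R^d$ with $|y|\le\|y\|$, let $\zeta$ be a standard Gaussian vector, and let $0<\varepsilon\le1$. The Euclidean unit ball has an $\varepsilon$-net for $|\cdot|$ whose log-cardinality is at most
$$\min\{d\ln(3/\varepsilon),\ C(\mathbb E|\zeta|/\varepsilon)^2\}.$$

All remaining statements are proved in the appendix.

## 3 A Simple Case: Linear Losses

Let $f_i(w)=g_i^\top w$. Then $z_{t,i}=g_i^\top\Delta_t$, and a round is a projected gradient step along $g_{S_t}$.

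Keeping the samples with the largest $|z_{t,i}|$ can fail here. On $[-1,1]$, take three losses with slopes $1$, $-1+\delta$ and $-2\delta$. Suppose a rule keeps the largest changes until they make up a fixed fraction $\alpha<1$ of the total. For small $\delta$, it discards the third sample after any nonzero step. The kept samples have positive average slope, while $F$ has negative slope.

The quantity that matters is $\xi_S(g)$, and cancellation can make it small even when every gradient is large. The next lemma is an instance of sub-isotropic rounding (Bansal and Garg, 2017; Bansal, 2019). We include a proof of the form we need.

**Lemma 4 (balanced batches).** Let $\|\hat g_i\|\le1$ for all $i$, and let $m\le n$. There is a random set $S$ of exactly $m$ distinct indices such that:

1. $\Pr(i\in S)=m/n$ for every $i$.
2. $\mathbb E\|\xi_S(\hat g)\|^2\le(d+1)/m^2$.
3. $\mathbb E\exp\big(m\xi_S(v)-9m\operatorname{av}(v^2)\big)\le1$ for every fixed $v\in\mathbb R^n$ with $\|v\|_\infty\le1/18$.

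Balancing therefore lowers the variance from order $1/m$ to order $d/m^2$. A loss-only rule must first learn what to balance. Each round gives it one linear measurement of every $g_i$, which suggests that about $d$ rounds are needed.

**Theorem 5.** Let $d\ge\max\{8T,\ln(mT)\}$ and $n=8mT$. For every loss-only rule there is an instance with linear losses on which
$$\mathbb EF(\bar w)-F(w^*)\ge\frac{LR}{120\sqrt{mT}}.$$

## 4 Deep Analysis of Selection Rules

We first bound what any rule can achieve. We then explain why loss differences remain informative when the losses have kinks.

### 4.1 Selection with Complete Knowledge

A rule that knows all the losses could try to cancel the error of one batch with the next. It could also imitate weights by varying $\gamma_t$. Neither removes the following obstruction.

**Theorem 6.** Let $d\ge2$ and $m,T\ge1$, and let $n$ be any multiple of $2m$. There is an instance on which every run of Algorithm 1 satisfies
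$$F(\bar w)-F(w^*)\ge\frac{LR\sqrt{\min\{d,2m\}}}{1400\,m\sqrt T}.$$

In this instance the way to the minimizer lies inside a narrow cone, and every batch pushes the iterate sideways. Outside the cone, the iterate is driven away from the minimizer. Batches that push harder also feel a stronger cone, so changing the step size does not help.

### 4.2 Selection from Loss Differences

In Lemmas 7–10 we rescale so that $L=R=1$. By optimality, there are $g_i\in\partial f_i(w^*)$ such that
$$b(w):=\operatorname{av}(g)^\top(w-w^*)\ge0\quad\text{on }\Omega.$$
Following Carmon, Livni and Yehudayoff (2023), put
$$D_i(w)=f_i(w)-f_i(w^*)-g_i^\top(w-w^*).$$
Each $D_i$ is convex and 2-Lipschitz, with values in $[0,2]$ on $\Omega$. Moreover,
$$F(w)-F(w^*)=\operatorname{av}(D(w))+b(w),\tag{2}$$
$$z_{t,i}=g_i^\top\Delta_t+D_i(w_t)-D_i(w_{t-1}).\tag{3}$$

Equation (3) says that a loss difference is a noisy measurement of the subgradient *at the unknown optimum*. By (2), the average noise is at most the sum of the optimization errors of $w_t$ and $w_{t-1}$. Better training thus gives better measurements, which in turn give better batches.

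The difficulty is that $w_t$ depends on $S_t$ and may overfit it. For nonnegative functions we have the following bound.

**Lemma 7.** Let $S$ satisfy Lemma 4(3). With probability at least $1-1/N$, for all $w\in\Omega$ and all $M>0$,
$$\operatorname{av}(D(w)\wedge M)\le2D_S(w)+\frac{CMd\Lambda}{m}+\frac CN.$$

A factor $d$ is unavoidable in such bounds for general convex functions (Feldman, 2016). To obtain $\sqrt d$, we will take $M$ very small and handle larger scales through simpler functions. Call $h=(h_1,\dots,h_n)$ a *ridge tuple* if $h_i(y)=\phi_i(r_i^\top y)$, where $\|r_i\|\le2$ and each $\phi_i$ is 1-Lipschitz.

**Lemma 8.** Fix a ridge tuple $h$, and let $S$ satisfy Lemma 4(3). There is a random variable $Z\ge0$, with $\Pr(Z>u)\le e^{-u}/N$ for all $u\ge0$, such that the following hold simultaneously for all $\|y\|\le1$. Write $\rho=\|y\|+1/N$.

(a) We have
$$|\xi_S(h(y)-h(0))|\le\frac18\operatorname{av}\big(|h(y)|+|h(0)|\big)+\frac{C(\Lambda\sqrt d\,\rho+Z)}m+\frac CN.$$

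(b) If $h_i(y)=r_i^\top y$ and $Z=0$, then for all $a\in(0,1]$ and $\theta>0$,
$$|\xi_S(h(y))|\le a\operatorname{av}(|h(y)|\wedge\theta)+\frac C{am}\Big(\frac{\Lambda^3\rho^2}\theta+\Lambda\sqrt d\,\rho\Big)+\frac CN.$$

The proof is a chaining argument in the spirit of the optimistic rates of Srebro, Sridharan and Tewari (2010). Part (b) shows that we need to control prediction errors only after truncating them at $\theta$.

## 5 BASS

BASS fits a robust linear regression to the loss differences of each sample. It draws one slope from each fit and balances the drawn slopes. Its parameters are a step size $\gamma$, a scale $\theta$ and a truncation level $\kappa\in\{1,\infty\}$.

> **Algorithm 2: Balanced Sample Selection (BASS)**
>
> For $t=1,\dots,T$:
>
> 1. Independently for each $i$, draw $\hat g_{t,i}$ from the density on $\{\|g\|\le L\}$ given by
> $$\pi_{t,i}(g)\propto\exp\Big(-\sum_{s=2}^{t-1}\ell_{s,i}(g)\Big),\qquad \ell_{s,i}(g)=\frac{|z_{s,i}-g^\top\Delta_s|}{\theta}\wedge\kappa.$$
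> 2. Draw $S_t$ by applying Lemma 4 to the vectors $\hat g_{t,i}/L$.
> 3. Compute $w_t$ as in Algorithm 1, with $\gamma_t=\gamma$.
> 4. Evaluate the losses at $w_t$, and record $\Delta_t$ and $z_{t,1},\dots,z_{t,n}$.
>
> Return $\bar w=\frac1T\sum_{t=1}^Tw_t$.

Step 1 is exponential weighting (Vovk, 1990). The next step $\Delta_t$ depends on the draws, but it is a single $d$-dimensional vector shared by all samples. It therefore cannot be unfavorable to many independent draws at once. This gives the first of two lemmas.

**Lemma 9 (learning the slopes).** Suppose $\theta\ge\gamma/m$, and define
$$Q=\mathbb E\sum_{t=1}^T\operatorname{av}\big(|(g-\hat g_t)^\top\Delta_t|\wedge\theta\big),\qquad \Gamma=\mathbb E\sum_{t=2}^T\operatorname{av}\big(|D(w_t)-D(w_{t-1})|\wedge\kappa\theta\big).$$
Then $Q\lesssim\Gamma+\theta d\Lambda(1+T/m)$.

The second lemma controls the overfitting of the averaged iterate. It replaces each $D_i$ by the positive part of its tangent at a point near $\bar w$. The cost of not knowing this point in advance is paid once for all $T$ rounds. Write
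$$\rho_t=\|\Delta_t\|+1/N,\qquad A=\mathbb E\sum_{t=1}^TD_{S_t}(w_t).$$

**Lemma 10 (averaging).** Let $\mathcal H$ be a fixed family of at most $(3N)^d$ ridge tuples with $0\le h_i\le D_i$ on $\Omega$. Then
$$\mathbb E\max_{h\in\mathcal H}\sum_{t=1}^T\operatorname{av}(h(w_t))\lesssim A+\frac{\Lambda\sqrt d}m\,\mathbb E\sum_{t=1}^T\rho_t+\frac{d\Lambda}m+\frac TN.$$
The same bound holds for $T\,\mathbb E\operatorname{av}(D(\bar w))$.

We now return to general $L$ and $R$. For $d_*\in\{d,d^{3/2}\}$ and a suitable absolute constant $C_0$, set
$$\sigma=\Lambda^2\sqrt{\frac{d_*}{m^2}+\frac d{mT}},\qquad\gamma=\frac R{L\sigma\sqrt T},\qquad\theta=C_0\sqrt{\frac{d_*}d}\,\frac{\Lambda^3\gamma L^2}m.\tag{4}$$

**Theorem 11.** Let $d\le m\le n$ and $T\ge1$. With $\kappa=1$ and $d_*=d$, BASS satisfies
$$\mathbb EF(\bar w)-F(w^*)\le C\ln^2(4nT)\,LR\Big(\frac{\sqrt d}{m\sqrt T}+\frac{\sqrt d}{T\sqrt m}\Big).$$

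For $d\ge2$, Theorems 5, 6 and 11 give the following worst-case errors, in units of $LR$ and up to powers of $\Lambda$.

| Regime | Best error of a loss-only rule | Upper bound from |
|---|---|---|
| $m\le d$, or $d\ge\max\{8T,\ln(mT)\}$ | $1/\sqrt{mT}$ | uniform sampling |
| $d\le m\le T$ | $\sqrt d/(m\sqrt T)$, also optimal among all rules | BASS |
| $d\le T<m$ | between $\sqrt d/(m\sqrt T)$ and $\sqrt d/(T\sqrt m)$ | BASS |

For $\kappa=1$ the densities $\pi_{t,i}$ need not be log-concave, and we do not know how to sample them in time polynomial in $d$. For $\kappa=\infty$ they are log-concave. Selection then uses only log-concave sampling (Lovász and Vempala, 2007) and an expected polynomial number of semidefinite programs.

**Theorem 12.** Let $d\le m\le n$ and $\kappa=\infty$.

(a) Suppose each $f_i$ depends on $w$ only through one inner product $x_i^\top w$, as for the hinge, logistic and absolute losses. Then the bound of Theorem 11 holds with $d_*=d$.

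(b) For arbitrary convex $L$-Lipschitz losses, the choice $d_*=d^{3/2}$ gives
$$\mathbb EF(\bar w)-F(w^*)\le C\ln^2(4nT)\,LR\Big(\frac{d^{3/4}}{m\sqrt T}+\frac{\sqrt d}{T\sqrt m}\Big).$$

## 6 Conclusion

Loss differences between checkpoints carry enough information for optimal sample selection on convex Lipschitz problems, once $d\le m\le T$. BASS uses them to estimate the subgradients at the optimum and selects batches in which these cancel. Three questions remain open: the exact loss-only rate for $d<T<m$, an efficient rule with the optimal dependence on $d$ for all convex losses, and the nonconvex case.

## References

- N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.
- N. Bansal and S. Garg. Algorithmic discrepancy beyond partial coloring. *STOC*, 2017.
- A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.
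- D. Carmon, R. Livni and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.
- A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi and L. Mackey. Low-rank thinning. *ICML*, 2025.
- J. Cha, J. Lee and C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. *ICML*, 2023.
- J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 2004.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
- S. Hanneke, S. Moran, A. Shlimovich and A. Yehudayoff. Data selection for ERMs. *COLT*, 2025.
- A. H. Jiang et al. Accelerating deep learning by focusing on the biggest losers. arXiv:1910.00762, 2019.
- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.
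- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- Y. Lu, W. Guo and C. De Sa. GraB: finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- S. Rajput, K. Lee and D. Papailiopoulos. Permutation-based SGD: is random optimal? *ICLR*, 2022.
- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- V. Vovk. Aggregating strategies. *COLT*, 1990.
- J. Wang, W. Wang and N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. *COLT*, 2017.
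- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- P. Zhao and T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. *ICML*, 2015.
- S.-Y. Zhao, H. Gao and W.-J. Li. ADASS: adaptive sample selection for training acceleration. arXiv:1906.04819, 2019.

## Appendix A. Proof of Lemma 4

We run a random walk $x\in[0,1]^n$ from $(m/n)\mathbf 1$, keeping $\sum_ix_i=m$. Let $I$ be the set of fractional coordinates and $k=|I|$. If $k=0$, return the support of $x$. Otherwise $k\ge2$, because $m$ is an integer.

Let $W\subseteq\mathbb R^I$ be defined by $\sum_iu_i=0$ and, when $k\ge2(d+1)$, also by $\sum_iu_i\hat g_i=0$. In both cases $\dim W\ge k/2$.

**Choice of covariance.** There is a matrix $U\succeq0$ with trace one, range in $W$, and $U\preceq2\operatorname{diag}U$. Suppose not. The minimax theorem then gives $G\succeq0$ such that
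$$\langle G-2\operatorname{diag}G,\,U\rangle=\langle G,\,U-2\operatorname{diag}U\rangle>0$$
for every trace-one $U\succeq0$ with range in $W$. So $G-2\operatorname{diag}G$ has at least $k/2$ positive eigenvalues. Delete the zero rows and columns of $G$ and rescale it to unit diagonal. By the law of inertia, the result has at least $k/2$ eigenvalues above 2. It is positive semidefinite with trace at most $k$, a contradiction.

**The walk.** Use an eigendecomposition to write $U=\frac1k\sum_{l=1}^ku^{(l)}u^{(l)\top}$ with $u^{(l)}\in W$. Move by $\delta=\pm\varepsilon u^{(l)}$, where the sign and $l$ are uniform. Here $\varepsilon$ is the largest number in $(0,1/n]$ for which all $2k$ outcomes stay in the cube. Then $\|\delta\|_1\le1$, and conditionally on the past,
$$\mathbb E(c^\top\delta)^2\le2\sum_ic_i^2\,\mathbb E\delta_i^2\quad\text{for all }c.\tag{5}$$
Each step either fixes a new coordinate with probability at least $1/(2n)$, or raises $\mathbb E\|x\|^2$ by $1/n^2$. The expected number of steps is therefore $O(n^3)$. The walk is a bounded martingale, which proves part 1.

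**Part 2.** The sum $\sum_ix_i\hat g_i$ is constant until fewer than $2(d+1)$ coordinates are fractional. From then on, each of these has expected quadratic variation at most $1/4$. Applying (5) to each of the $d$ components gives
$$\mathbb E\|m\xi_S(\hat g)\|^2\le2\cdot2(d+1)/4=d+1.$$

**Part 3.** Let $Y(x)=\sum_iv_ix_i+9\sum_iv_i^2x_i(1-x_i)$. Its increment is $c^\top\delta-\beta$, where
$$c_i=v_i+9v_i^2(1-2x_i),\qquad |c_i|\le\tfrac32|v_i|,\qquad\beta=9\sum_iv_i^2\delta_i^2.$$
Put $\alpha=(c^\top\delta)^2/2$. Both $\alpha$ and $\beta$ lie in $[0,1]$, and (5) gives $\mathbb E\alpha\le\mathbb E\beta/4$. Averaging first over the sign,
$$\mathbb Ee^{c^\top\delta-\beta}\le\mathbb Ee^{\alpha-\beta}\le\mathbb E(1+2\alpha-\beta/2)\le1.$$
So $e^Y$ is a supermartingale. Initially $Y\le m\operatorname{av}(v)+9m\operatorname{av}(v^2)$, and finally $Y=mv_S$. ∎

Applying part 3 to multiples of $\pm v$ and optimizing the multiple gives, for all $v\in\mathbb R^n$ and $u>0$,
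$$\Pr\Big(|\xi_S(v)|>6\sqrt{\operatorname{av}(v^2)\,u/m}+18\|v\|_\infty u/m\Big)\le2e^{-u}.\tag{6}$$

## Appendix B. Proof of Theorem 5

By scaling, take $L=4$ and $R=2$. Let $\Omega$ be the unit ball and $w_0=0$. Let $G\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,1/d)$ entries, and set $f_i(w)=(Gw)_i$. Then $F(w)=e^\top Gw/\sqrt n$, where $e=\mathbf 1/\sqrt n$. Extend the rule arbitrarily to instances that are not 4-Lipschitz, and condition on its internal randomness.

Let $\mathcal U_t$ be the span of the count vectors of $S_1,\dots,S_t$, and let $\mathcal V_t=G^\top\mathcal U_t$. By induction, $w_t\in\mathcal V_t$. In round $t$, reveal $G^\top$ on $\mathcal U_t$ and then $G$ on $\mathcal V_t$. This determines everything the rule sees.

After any such sequence of adaptive matrix-vector queries, the block of $G$ between the two unqueried orthogonal complements is conditionally a fresh Gaussian block. This follows by induction from rotation invariance; Simchowitz, El Alaoui and Recht (2018) use the same device.

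Suppose $\mathcal U_t\ne\mathcal U_{t-1}$, and let $u_t$ be the new orthonormal basis vector. Write the component of $G^\top u_t$ orthogonal to $\mathcal V_{t-1}$ as $\beta_tv_t$, with $\|v_t\|=1$. Given the past, $u_t$ is fixed and $\mathbb E\beta_t^2\le1$.

Since $v_t\perp G^\top\mathcal U_{t-1}$, the projection of $Gv_t$ on $\mathcal U_t$ is $\beta_tu_t$. Its remaining component is fresh. Hence $e^\top Gv_t$ equals $\beta_te^\top u_t$ plus a conditionally centered Gaussian of variance at most $1/d$.

The $v_t$ form an orthonormal basis of $\mathcal V_T$, and $\mathcal U_T$ is supported on at most $mT$ coordinates. Writing $\Pi$ for orthogonal projection,
$$\mathbb E\|\Pi_{\mathcal V_T}G^\top e\|^2\le\mathbb E\|\Pi_{\mathcal U_T}e\|^2+\frac Td\le\frac{mT}n+\frac Td\le\frac14.$$
Thus $\mathbb EF(\bar w)\ge-1/(2\sqrt n)$. Also $F(w^*)=-\|G^\top e\|/\sqrt n$ and $\mathbb E\|G^\top e\|\ge\sqrt{2/\pi}$. The expected error is therefore at least $0.29/\sqrt n$.

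By Gaussian concentration, some row of $G$ has norm above 4 with probability at most $ne^{-9d/2}\le1/400$. The error never exceeds $2\|G^\top e\|/\sqrt n$, so by Cauchy–Schwarz this event contributes at most $0.1/\sqrt n$.

Now average over the rule's randomness. Some fixed 4-Lipschitz instance has expected error at least $0.19/\sqrt{8mT}\ge LR/(120\sqrt{mT})$. ∎

## Appendix C. Proof of Theorem 6

**The instance.** Let $k=\lfloor\min\{d,2m\}/2\rfloor$ and $s=1/(10\sqrt T)$. The domain consists of $k$ blocks $(x_l,y_l)\in[-1,1]\times[0,1]$, with all other coordinates fixed at zero. Each block starts at $(0,1)$. Put
$$\psi(x,y)=\tfrac16\max\{sy,\ |x|-7sy\}.$$
Split the samples into $2m$ equal groups. Let $c_{i,l}=2m-1$ if sample $i$ is in group $l$, and $c_{i,l}=-1$ otherwise. Define
$$f_i(w)=\sum_{l=1}^k\big(c_{i,l}\,x_l+|c_{i,l}|\,\psi(x_l,y_l)\big).$$

In block $l$, subgradients have norm at most $\frac32|c_{i,l}|$, and $\sum_lc_{i,l}^2\le4m^2$. So each $f_i$ is convex and $3m$-Lipschitz. The domain has diameter $\sqrt{5k}$. The linear terms cancel in the full average, which gives
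$$F(w)=\frac{2m-1}m\sum_l\psi(x_l,y_l)\ge\frac s6\sum_ly_l,\qquad F(w^*)=F(0)=0.\tag{7}$$

**Every batch pushes sideways.** The subproblem separates over blocks. Fix one block and drop its index. The batch loss in this block is $\alpha x+\beta\psi(x,y)$ with $\beta>0$.

If the batch misses the block's group, then $|\alpha|=\beta$. Otherwise the positive coefficients sum to at least $2m-1$, and the negative ones have total size at most $m-1$. In either case $1/3\le|\alpha|/\beta\le1$.

Put $\eta=\gamma_t\beta$ and $\nu=\alpha/\beta$. By optimality, there is $(p,q)\in\partial\psi(x_t,y_t)$ such that $(x_t,y_t)$ is obtained by clipping
$$\big(x_{t-1}-\eta(\nu+p),\ \ y_{t-1}-\eta q\big)$$
to the box. Here $1/6\le|\nu+p|\le7/6$ and $q\le s/6$.

**A potential.** Let $\Phi_t=y_t-s|x_t|$. There are two cases.

*Case $|x_t|\le8sy_t$.* Then $|x_t|\le8s<1$, so the first coordinate was not clipped and $\eta/6\le|x_{t-1}|+|x_t|$. Also $y_t\ge y_{t-1}-\eta s/6$. Hence
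$$\Phi_t\ge\Phi_{t-1}-2s|x_t|\ge\Phi_{t-1}-16s^2.$$

*Case $|x_t|>8sy_t$.* Then $q=-7s/6$, so $y_t=\min\{1,\ y_{t-1}+7\eta s/6\}$. Also $|x_t|\le|x_{t-1}|+7\eta/6$. Hence $\Phi_t\ge\min\{1-s,\ \Phi_{t-1}\}$.

By induction, $y_t\ge\Phi_t\ge1-s-16s^2t\ge1/2$ for all $t\le T$. The same bound on $y$ holds for convex combinations of iterates, in every block. By (7), the error is at least $k/(120\sqrt T)$.

Rescaling to Lipschitz constant $L$ and diameter $R$ multiplies the error by $LR/(3m\sqrt{5k})$. Since $k\ge\min\{d,2m\}/3$ and $360\sqrt{15}<1400$, the theorem follows. ∎

## Appendix D. Proofs of Lemmas 7 and 8

Let $J=\lceil\log_2N\rceil$ and $\tau_j=2^{-j}$. Fix a Euclidean $1/N$-net $\mathcal X\subseteq\Omega$ with $|\mathcal X|\le(3N)^d$.

**Proof of Lemma 7.** Apply (6), with $u=Cd\Lambda$, to all vectors $v=D(x)\wedge M$ with $x\in\mathcal X$ and $M\in\{2\tau_0,\dots,2\tau_J\}$. Note that $\operatorname{av}(v^2)\le M\operatorname{av}(v)$. With probability at least $1-1/N$, all these vectors satisfy
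$$\operatorname{av}(v)-v_S\le\tfrac12\operatorname{av}(v)+36Mu/m.$$
Replacing $w$ by its nearest net point costs $O(1/N)$. For $2\tau_J\le M\le2$, round $M$ up to the grid. For larger $M$, use $D_i\le2$. For smaller $M$ the claim is trivial. ∎

**Proof of Lemma 8.** Define the seminorm $|y|=\frac12\max_i|r_i^\top y|\le\|y\|$. Its Gaussian mean is at most $\sqrt{2\ln(2n)}$.

For $0\le k\le j\le J$, Lemma 3 gives a $\tau_j$-net $\mathcal N_{k,j}$, in this seminorm, of the Euclidean ball of radius $\tau_k$. Its log-cardinality is at most $CK_{k,j}$, where
$$K_{k,j}=\Lambda\min\{d,\ \tau_k^2/\tau_j^2\}\ge\Lambda.$$
We take $\mathcal N_{k,k}=\{0\}$.

*The chain.* Given $y$, let $k\le J$ be the largest index with $\|y\|\le\tau_k$. Then $\tau_k\le2\rho$. For $k\le j\le J$, choose $y_j\in\mathcal N_{k,j}$ with $|y-y_j|\le\tau_j$, so that $\|h(y_j)-h(y)\|_\infty\le2\tau_j$. Set
$$h^j=\operatorname{sign}(h(y_j))\,\big(|h(y_j)|-2\tau_j\big)_+.$$
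Each entry of $h^j$ lies between zero and the corresponding entry of $h(y)$, and is within $4\tau_j$ of the latter.

Put $h^{k-1}=h(0)$, $v^j=h^j-h^{j-1}$ and $H=|h(y)|+|h(0)|$. Then
$$|v^j|\le H\wedge8\tau_j,\qquad\Big\|h(y)-h(0)-\sum_{j=k}^Jv^j\Big\|_\infty\le\frac4N.$$

For fixed $k$ and $j$, the vector $v^j$ is determined by at most two net points. It therefore has at most $e^{CK_{k,j}}$ possible values. Apply (6) to each of them with parameter $C'K_{k,j}+u$. If $C'$ is large enough, the total failure probability over all $k$ and $j$ is at most $e^{-u}/N$.

Let $Z$ be the least $u\ge0$ for which none of these inequalities fails. Then, for every $y$,
$$|\xi_S(h(y)-h(0))|\lesssim\sum_{j=k}^J\Bigg(\sqrt{\frac{\operatorname{av}((H\wedge\tau_j)^2)\,(K_{k,j}+Z)}m}+e_j\Bigg)+\frac1N,\tag{8}$$
where $e_j=\tau_j(K_{k,j}+Z)/m$.

The sequence $\tau_jK_{k,j}=\Lambda\tau_k\min\{d2^{k-j},2^{j-k}\}$ is at most $\Lambda\tau_k\sqrt d$ and decays geometrically on both sides of its peak. Consequently,
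$$\sum_je_j\lesssim E,\qquad\sum_j\sqrt{e_j}\lesssim\sqrt E,\qquad\text{where }E=\frac{\tau_k(\Lambda\sqrt d+Z)}m.$$

*Part (a).* Use $(H\wedge\tau_j)^2\le\tau_jH$. The right side of (8) is then $O(\sqrt{\operatorname{av}(H)E}+E+1/N)$. The claim follows from the AM–GM inequality and $\tau_k\le\min\{1,2\rho\}$.

*Part (b).* Here $h(0)=0$ and $Z=0$. Let $q=\operatorname{av}(H\wedge\theta)$. Considering $H\le\theta$ and $H>\theta$ separately gives
$$(H\wedge\tau_j)^2\le(\tau_j+\tau_j^2/\theta)(H\wedge\theta).$$
Since $\tau_j^2K_{k,j}\le\Lambda\tau_k^2$, the right side of (8) is at most a constant times
$$\sqrt{qE}+(J+1)\sqrt{\frac{q\Lambda\tau_k^2}{\theta m}}+E+\frac1N.$$
Now use AM–GM and $J+1\lesssim\Lambda$. ∎

## Appendix E. Proofs of Lemmas 9 and 10

**Proof of Lemma 9.** Define
$$q_{t,i}(y)=\frac{|(g_i-\hat g_{t,i})^\top y|}\theta\wedge1,\qquad\tilde q_{t,i}(y)=\int\Big(\frac{|(g_i-g)^\top y|}\theta\wedge1\Big)\pi_{t,i}(g)\,dg.$$

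We first bound $\tilde q$ along every trajectory. By Lemma 2, $\|\Delta_t\|\le\gamma\le m\theta$, so $\ell_{t,i}$ is $m$-Lipschitz.

We use the shrinking argument of Blum and Kalai (1999). Let $\varepsilon=1/(mT)$. The ball of radius $\varepsilon$ around $(1-\varepsilon)g_i$ lies in the unit ball and has relative volume $\varepsilon^d$. On it, $\sum_t\ell_{t,i}(g)\le\sum_t\ell_{t,i}(g_i)+2$. The normalizing constants of the $\pi_{t,i}$ telescope, so
$$\sum_{t=2}^T-\ln\int e^{-\ell_{t,i}(g)}\pi_{t,i}(g)\,dg\le\sum_{t=2}^T\ell_{t,i}(g_i)+d\ln(mT)+2.$$

Since $-\ln x\ge1-x$ and $1-e^{-x}\ge(x\wedge1)/2$, each term on the left is at least $\frac12\int(\ell_{t,i}\wedge1)\,\pi_{t,i}$. By the triangle inequality,
$$\tilde q_{t,i}(\Delta_t)\le\int(\ell_{t,i}\wedge1)\,\pi_{t,i}+\ell_{t,i}(g_i).$$
Therefore
$$\sum_{t=2}^T\tilde q_{t,i}(\Delta_t)\le3\sum_{t=2}^T\ell_{t,i}(g_i)+2d\ln(mT)+4.\tag{9}$$

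We next pass from $\tilde q$ to $q$. Condition on the history before round $t$. For fixed $y$, the variables $q_{t,i}(y)\in[0,1]$ are independent with means $\tilde q_{t,i}(y)$. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E\exp\sum_i\big(q_{t,i}(y)-2\tilde q_{t,i}(y)\big)\le1.$$

Take a $\theta/n$-net of the ball of radius $\gamma$, with at most $(3mn)^d$ points. By Jensen's inequality, the expected maximum of the exponent over this net is at most $d\ln(3mn)$. Both $q_{t,i}$ and $\tilde q_{t,i}$ are $2/\theta$-Lipschitz, so
$$\mathbb E\operatorname{av}(q_t(\Delta_t))\le2\,\mathbb E\operatorname{av}(\tilde q_t(\Delta_t))+\frac{d\ln(3mn)+6}n.$$

Sum over $t\ge2$, apply (9), and multiply by $\theta$. Round 1 contributes at most $\theta$. Finally, $n\ge m$, and (3) gives $\theta\ell_{t,i}(g_i)=|D_i(w_t)-D_i(w_{t-1})|\wedge\kappa\theta$. ∎

**Proof of Lemma 10.** Fix $h\in\mathcal H$ and $t\ge2$, and condition on everything before $S_t$ is drawn. Apply Lemma 8(a) to $y\mapsto h(w_{t-1}+y)$, and call the resulting variable $Z_t^h$. Its tail bound gives $\mathbb Ee^{Z_t^h/2}\le1+1/N$.

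Also define
$$Y_t^h=\frac m{144}\Big(-\xi_t(h(w_{t-1}))-\frac18\operatorname{av}(h(w_{t-1}))\Big).$$
Since $0\le h_i\le2$, Lemma 4(3) with $v=-h(w_{t-1})/144$ gives $\mathbb Ee^{Y_t^h}\le1$. Multiplying these conditional bounds over $t$ and applying Jensen's inequality,
$$\mathbb E\max_h\sum_{t\ge2}Y_t^h\le\ln|\mathcal H|,\qquad\mathbb E\max_h\sum_{t\ge2}Z_t^h\le2\ln|\mathcal H|+2.\tag{10}$$

Now write
$$\operatorname{av}(h(w_t))=h_{S_t}(w_t)-\xi_t(h(w_{t-1}))-\xi_t\big(h(w_t)-h(w_{t-1})\big).$$
Using $h\le D$, this gives
$$\operatorname{av}(h(w_t))\le D_{S_t}(w_t)+\tfrac18\operatorname{av}(h(w_t))+\tfrac14\operatorname{av}(h(w_{t-1}))+\frac{144Y_t^h+C(\Lambda\sqrt d\,\rho_t+Z_t^h)}m+\frac CN.$$

Sum over $t\ge2$ and add the inequality $\operatorname{av}(h(w_1))\le\operatorname{av}(D(w_1))$. After moving the $\operatorname{av}(h)$ terms to the left, at least $\frac58\sum_{t=1}^T\operatorname{av}(h(w_t))$ remains there. Lemma 7 with $M=2$ gives
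$$\mathbb E\operatorname{av}(D(w_1))\lesssim A+d\Lambda/m+1/N.$$
Taking the maximum over $h$ and using (10) proves the first claim.

For the second claim, choose $r_i(x)\in\partial D_i(x)$ for each $x\in\mathcal X$, and let
$$h_i^x(w)=\big(D_i(x)+r_i(x)^\top(w-x)\big)_+.$$
These are convex ridge tuples with $0\le h^x\le D$ and $h^x(x)=D(x)$. If $x$ is a net point nearest to $\bar w$, then
$$\operatorname{av}(D(\bar w))\le\operatorname{av}(h^x(\bar w))+\frac4N\le\frac1T\sum_{t=1}^T\operatorname{av}(h^x(w_t))+\frac4N.$$
Apply the first claim to $\mathcal H=\{h^x:x\in\mathcal X\}$. ∎

## Appendix F. Proofs of Theorems 11 and 12

Rescale so that $L=R=1$. Write
$$a=a_0\sqrt{d/d_*},\qquad\theta=\frac{C_1\Lambda^3\gamma}{am}.$$
We choose the absolute constant $C_1\ge1$ first and $a_0\le1$ afterwards. This is (4) with $C_0=C_1/a_0$.

Besides $A$, define the nonnegative quantities
$$B=\mathbb E\sum_tb(w_t),\qquad V=\frac1\gamma\,\mathbb E\sum_t\rho_t^2,\qquad P=\sqrt{T\gamma V}\ \ge\ \mathbb E\sum_t\rho_t.$$
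From (4) and $d\le m\le n$,
$$\sigma P=\sqrt{V/\gamma},\qquad a\theta d\Lambda\Big(1+\frac Tm\Big)\le\frac{C_1}\gamma,\qquad\frac{d\Lambda}m\le\frac1\gamma,\qquad\frac TN\le\frac1\gamma.\tag{11}$$

**Step 1: the training inequality.** We have
$$f_{S_t}(w_t)-f_{S_t}(w^*)=D_{S_t}(w_t)+b(w_t)+\xi_t(g)^\top(w_{t-1}-w^*)+\xi_t(g)^\top\Delta_t.$$
The third term has mean zero by Lemma 4(1). Sum Lemma 2 with $w=w^*$, and use $\|\Delta_t\|^2\ge\rho_t^2/2-N^{-2}$. This yields
$$A+B+\frac V4\le\frac1\gamma+\mathbb E\sum_t|\xi_t(g)^\top\Delta_t|.\tag{12}$$

**Step 2: the selection error.** Split $g=\hat g_t+(g-\hat g_t)$. By Lemma 4(2) and Cauchy–Schwarz, the first part contributes at most $\sqrt{d+1}\,P/m$ to (12).

The vectors $r_i=g_i-\hat g_{t,i}$ have norm at most 2 and are fixed before $S_t$ is drawn. So Lemma 8(b) applies to the second part. The event $Z>0$ has probability at most $1/N$, and on it the term is at most 4. The second part therefore contributes at most
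$$aQ+\frac C{C_1}V+\frac{C\Lambda\sqrt d}{am}P+\frac{CT}N.$$

Choose $C_1$ so that $C/C_1\le1/8$. Note that $\Lambda\sqrt d/(am)\le\sigma/a_0$ and $\theta\ge\gamma/m$. By Lemma 9 and (11),
$$A+B+V\lesssim a\Gamma+\frac{\sigma P}{a_0}+\frac1\gamma,\tag{13}$$
with a constant that does not depend on $a_0$.

**Step 3: the measurement noise.** We claim that, in all three settings,
$$a\Gamma\lesssim a_0A+\sigma P+\frac1\gamma,\tag{14}$$
again with a constant independent of $a_0$.

Let $M_t=\kappa\theta\wedge2\rho_t$. Since $D_i$ is nonnegative and 2-Lipschitz,
$$|D_i(w_t)-D_i(w_{t-1})|\wedge\kappa\theta\le\big(D_i(w_t)\wedge M_t\big)+\big(D_i(w_{t-1})\wedge M_t\big).$$
For $t\ge2$, apply Lemma 7 to $S_t$ and to $S_{t-1}$. That lemma is uniform in $M$, so the random level $M_t$ is allowed. We obtain
$$\Gamma\lesssim A+\frac{d\Lambda}m\,\mathbb E\sum_tM_t+\frac TN.$$

- *Theorem 11.* Here $M_t\le\theta$, and (14) follows from (11).
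- *Theorem 12(b).* Here $\mathbb E\sum_tM_t\le2P$ and $ad\Lambda/m\le\Lambda d^{3/4}/m\le\sigma$, which gives (14).
- *Theorem 12(a).* Here $g_i$ is a multiple of $x_i$, so $D$ is itself a ridge tuple. We use instead $\Gamma\le2\,\mathbb E\sum_t\operatorname{av}(D(w_t))$. Lemma 10 with $\mathcal H=\{D\}$, together with (11), gives (14).

**Step 4: conclusion.** Insert (14) into (13), and fix $a_0$ small enough to absorb the term $a_0A$. Then
$$A+B+V\lesssim\sqrt{V/\gamma}+1/\gamma.$$
All these quantities are finite, so $A+B+V\lesssim1/\gamma$. By (2), the fact that $b$ is affine, Lemma 10 and (11),
$$T\big(\mathbb EF(\bar w)-F(w^*)\big)=B+T\,\mathbb E\operatorname{av}(D(\bar w))\lesssim A+B+\sigma P+\frac1\gamma\lesssim\frac1\gamma=\sigma\sqrt T.$$
Dividing by $T$, substituting $\sigma$ from (4) and restoring $L$ and $R$ proves both theorems. ∎
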